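# Optimal Compression of Training Sets for Agnostic Learning with Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass showed that a labeled training set $S$ in the plane can be replaced by $K^2$ weighted examples while the error of every rectangle is preserved to within $O(|S|/K)$, up to an additive constant common to all rectangles. We determine how far this bound can be improved. For axis-parallel boxes in any fixed dimension $d\ge 2$, the worst-case number of examples needed is $\Theta(K\log^{d-1}K)$, if the new examples may have arbitrary positions, labels and weights. The upper bound is attained by a randomized algorithm that runs in almost linear time. It is smaller by a factor $\sqrt{\log K}$ than the bound obtained from optimal discrepancy colorings. Equivalently, the worst-case error on boxes of the best approximation of a probability measure by $N$ atoms with signed weights is $\Theta(\log^{d-1}N/N)$.

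## 1 INTRODUCTION

An agnostic PAC-learner for a class of bounded VC-dimension only needs to find a hypothesis with nearly the least number of errors on its training set [H]. For rectangles, Maass [M] gave an exact algorithm with almost quadratic running time. For large training sets he proposed to compress the data first. His Theorem 3 replaces $S$ by $K^2$ weighted examples at a cost of $4|S|/K$ in the error of any rectangle. We ask for the smallest function that can replace $K^2$, for two attributes or for any fixed number $d$ of attributes.

Let $S\subseteq\mathbf R^d\times\{0,1\}$ be a finite set of examples with positive weights, and let $|S|$ be its total weight. A *box* is a product of $d$ closed intervals, or the empty set. We write $\mathrm{Error}_S(B)$ for the weight of the positive examples outside $B$ plus the weight of the negative examples inside $B$. A weighted set $S'$ is a *$K$-summary* of $S$ if there is a number $\gamma$ such that
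$$|\mathrm{Error}_S(B)-\mathrm{Error}_{S'}(B)-\gamma|\le |S|/K\qquad\text{for every box }B.$$
The points of $S'$ need not occur in $S$, their weights need not be integers, and $|S'|$ may exceed $|S|$. The constant $\gamma$ has no effect on which hypothesis is best. It is already implicit in the construction of [M], which cancels positive against negative examples within each cell of a partition.

We prove that **for every fixed $d\ge2$, the worst-case number of points in a smallest $K$-summary is $\Theta(K\log^{d-1}K)$.**

The usual way to compress is to color the examples with two colors, discard one color, and repeat. Nikolov's bound $O(\log^{d-1/2}n)$ for the discrepancy of boxes [N] leads to summaries with $O(K\log^{d-1/2}K)$ points; see Aistleitner, Bilyk and Nikolov [ABN]. We know of no better previous bound on the number of points, even when new points and new labels are permitted. Better colorings cannot improve it, since Nikolov's bound has recently been shown to be tight by Wei [W] in the plane, and by Wengiel [We] and Lei [L] in higher dimensions.

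In the plane, Wei and Yi [WY] showed that approximate range counting takes $\Theta(K\log^2K)$ bits on grids of polynomial size. Their upper bound is a data structure rather than a training set. Their lower bound essentially gives the planar case of ours by counting. For $d\ge3$, Ullrich [U] has exhibited measures that cannot be approximated by $N$ weighted points with error below $(\log N)^{d-1-o(1)}/N$. Thus our main contribution concerns $d\geq3$, where we lower the exponent in the upper bound by $1/2$ and remove the $o(1)$ from the lower bound.

Our construction uses completely random colorings and then repairs their error with additional examples of both labels. The repair is cheap because of a procedure that cancels positive against negative examples in the plane at all scales simultaneously. We develop it in section 2. Section 3 contains the lower bound, and section 4 the consequences for training sets.

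Throughout, $d\ge2$ is fixed, constants may depend on $d$, and $\log$ is the natural logarithm.

## 2 COMPRESSION BY CANCELLATION

We work with finitely supported signed measures $\mu$. An *atom* is a point of nonzero mass. We put
$$\|\mu\|=\sum_p|\mu(p)|,\qquad F_\mu(q)=\sum_{p\le q}\mu(p),$$
where $\le$ is meant coordinatewise.

**Theorem 1:** *Let $\mu$ be a signed measure on $\mathbf R^d$ with $m$ atoms, and let $2\le N\le m$. A randomized algorithm computes, in $O(m\log^d m)$ expected steps on a unit-cost RAM, a signed measure $\sigma$ that with probability at least $3/4$ has $O(N)$ atoms and satisfies*
$$\sup_q|F_\mu(q)-F_\sigma(q)|=O\Big(\|\mu\|\,\frac{\log^{d-1}N}{N}\Big).$$

Until the proof of Theorem 1, all coordinates lie in $[G]=\{1,\dots,G\}$, where $G=2^h$ and $h\ge1$. *Random signs* are independent and uniform on $\{-1,1\}$. We identify an assignment of numbers to a list of points with the corresponding signed measure.

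Call a random variable $Z$ *$(B,H)$-tame* if
$$\mathbf E e^{\lambda Z}\le e^{H\lambda^2B^2}\qquad\text{for all }|\lambda|\le 1/B.$$
A variable that is conditionally $(B,H)$-tame is $(B,H)$-tame. We also use the following facts.

- **(T1)** A sum of arbitrarily dependent $(B_i,H)$-tame variables is $(\sum B_i,H)$-tame. This is Hölder's inequality with weights proportional to $B_i$. By Fatou's lemma it extends to almost surely finite series.
- **(T2)** A sum of $k$ independent $(B,H)$-tame variables is $(B,kH)$-tame.
- **(T3)** If $Z$ is $(B,H)$-tame, $H\ge h$ and $u>0$, then $\Pr[|Z|\ge(1+u)B\sqrt{hH}]\le2e^{-uh}$. This is Markov's inequality with $|\lambda| B=\sqrt{h/H}$.

**The cancellation procedure.** The input is a list of points $(x_i,t_i)\in[G]^2$ with $t_1\le\dots\le t_n$, and labels $y\in\{-1,0,1\}^n$. Points may be repeated. Take the complete binary tree with leaves $1,\dots,G$. Index $i$ *belongs to* node $v$ if the leaf $x_i$ lies in the subtree of $v$. For $0\le i\le n$ put
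$$W_v(i)=\sum_{j\le i,\ j\text{ belongs to }v}y_j,\qquad R_v(i)=\max_{0\le j\le i}W_v(j).$$
For $k\ge1$, the *$k$-th record* of $v$ is the first $i$ with $W_v(i)=k$, if there is one. It belongs to $v$, and $R_v(i)$ is the number of records up to $i$.

For an inner node $v$, let $L_v$ be the increasing list of all records of its two children $v',v''$. Since $R_v\le R_{v'}+R_{v''}$, we have:

$(*)$ If $v$ has a $k$-th record, then $L_v$ has a $k$-th entry, and this entry is not larger than that record.

For each record of the root, in increasing order, we send a token down the tree. The $k$-th token to arrive at $v$ goes to the child that owns the $k$-th entry of $L_v$. If that entry is the $k'$-th record of the child, the token is the $k'$-th to arrive there. So by $(*)$ no token gets stuck. If the token of record $i$ reaches leaf $x$, we place a unit mass at $(x,t_i)$. The output $\tau(y)$ is the sum of these masses.

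The procedure takes $O(nh)$ steps. Routing by ranks in merged lists is familiar from Chazelle's compressed range tree [C].

Let $r_v$ be the number of tokens that visit $v$. These numbers react very simply to a change of one label.

**Lemma 1:** *Suppose that a label $y_i\le0$ is increased by 1, and let $r'_v$ be the new token counts. Then $r'_v-r_v\in\{0,1\}$ for every node $v$. If $i$ belongs to $v$ and $r_v>R_v(i-1)$, then $r'_v=r_v+1$.*

**Proof:** Only nodes to which $i$ belongs can change their records. For such a node put $k_v=R_v(i-1)$. Its first $k_v$ records are unchanged, and for $k>k_v$ the old $k$-th record is the new $(k+1)$-st. Hence its list of records changes only by the insertion of at most one entry. This entry is at least $i$ and has position $k_v+1$. The insertion does occur if $v$ had more than $k_v$ records. This proves the lemma for the root.

Assume the lemma for an inner node $v$. If $i$ does not belong to $v$, then $L_v$ is unchanged and the lemma follows for both children. Otherwise let $w$ be the child to which $i$ belongs. The list $L_v$ changes by at most one insertion, the new record of $w$.

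Suppose $r'_v=r_v$. Then $r_v\le k_v$, so by $(*)$ the first $r_v$ entries of $L_v$ are smaller than $i$. Both children keep their counts, and $r_w\le k_w$, as required.

Suppose $r'_v=r_v+1$. The first $r_v+1$ entries of the new list consist of the first $r_v$ old entries and one more. So one child gains a token and the other keeps its count. If $r_w>k_w$, the new record of $w$ exists and precedes one of the first $r_v$ old entries. Hence it is $w$ that gains the token. ∎

We need the exponential Efron–Stein inequality [BLM, Theorem 2]. Let $Z$ be a function of independent variables, let $Z_i$ arise by resampling the $i$-th variable, and let $V$ be the expectation of $\sum_i(Z-Z_i)_+^2$ over the resampling. Then for $\lambda,\theta>0$ with $\lambda\theta<1$,
$$\log\mathbf Ee^{\lambda(Z-\mathbf EZ)}\le\frac{\lambda\theta}{1-\lambda\theta}\log\mathbf Ee^{\lambda V/\theta}.\tag{1}$$

**Lemma 2:** *Let $\chi$ be random signs on a list of $n$ points of $[G]^2$, and let $0<a\le1/2$. One can compute in $O(nh)$ steps a random integer-valued measure $\rho$ with $\mathbf E\|\rho\|\le8an$ such that $F_\chi(q)-\frac12F_\rho(q)$ is $(10/a,h)$-tame for every $q$.*

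**Proof:** We first analyze the cancellation procedure for independent labels $y_i\in\{-1,1\}$ of mean $a$. Fix $q=(x,t)$, and put $e(y)=F_{\tau(y)}(q)-F_y(q)$. We claim that $e-\mathbf Ee$ is $(10/a,h)$-tame.

By $(*)$, the route of the token of record $i$ depends only on $y_1,\dots,y_i$. In proving the claim we may therefore discard all points with $t_i>t$.

Let $\mathcal U$ consist of the leaf $x$ and the $h$ siblings of the nodes on the path to it. The subtrees of these $h+1$ nodes partition $[G]$, and those of a subfamily $\mathcal U_0$ partition $\{1,\dots,x\}$. Thus
$$e(y)=\sum_{u\in\mathcal U_0}\big(r_u-W_u(n)\big),\qquad \sum_{u\in\mathcal U}r_u=r_{\rm root}\ge W_{\rm root}(n).$$
By Lemma 1, raising $y_i$ by 1 increases at most one of the counts $r_u$, $u\in\mathcal U$. Hence it changes $e$ by at most 1. It leaves $e$ unchanged if $i$ belongs to $u\in\mathcal U$ and $R_u(i-1)<r_u$.

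Call an index $i$ belonging to $u\in\mathcal U$ *late* if $R_u(i-1)\ge r_u-2$, and let $\Lambda$ be the number of late indices. A flip of $y_i$ consists of two unit steps. They leave $R_u(i-1)$ fixed and change $r_u$ by at most 2. So a flip changes $e$ by at most 2, and does not change it at all unless $i$ is late. Therefore $V\le4\Lambda$ in (1), both for $Z=e$ and for $Z=-e$.

The late indices of $u$ are those after its $(r_u-2)$-nd record, or all its indices if $r_u\le2$. They form a suffix whose label sum is at most $W_u(n)-r_u+2$. Consequently the labels of all late indices sum to at most $2(h+1)$.

Let $Y_u$ be the maximum of $\sum_{i\in I}(a/2-y_i)$ over all suffixes $I$ of the indices of $u$, including the empty suffix. We have shown that
$$a\Lambda/2\le\sum_{u\in\mathcal U}Y_u+2(h+1).$$
Hoeffding's lemma gives $\mathbf Ee^{a(a/2-y_i)}\le1$. The maximal inequality for nonnegative supermartingales then gives $\Pr[Y_u\ge z]\le e^{-az}$, so $\mathbf Ee^{aY_u/2}\le2$. Since the $Y_u$ are independent,
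$$\mathbf Ee^{a^2\Lambda/4}\le(2e^a)^{h+1}\le e^{3h}.$$
For $0<\lambda\le a/10$ take $\theta=16\lambda/a^2$. The right side of (1) is then at most $96h\lambda^2/a^2$. This proves the claim.

We now construct $\rho$. If $n\le a^{-2}$, then $\rho=0$ suffices, because $\mathbf Ee^{\lambda F_\chi(q)}\le e^{n\lambda^2/2}$. Otherwise mark each index independently with probability $a$. Put $y_i=y'_i=1$ for marked $i$, and $y_i=\chi_i$, $y'_i=-\chi_i$ for unmarked $i$. Let $\chi^*$ be the restriction of $\chi$ to the marked indices, and put
$$\rho=\tau(y)-\tau(y')+2\chi^*.$$
Since $2\chi=y-y'+2\chi^*$, we have $F_\rho(q)-2F_\chi(q)=e(y)-e(y')$. Each of $y$ and $y'$ consists of independent labels of mean $a$. So the two expectations cancel, and (T1) gives the required tameness.

Finally, $\|\tau(y)\|=R_{\rm root}(n)$. By Doob's inequality its expectation is at most $an+2\sqrt n\le3an$. Hence $\mathbf E\|\rho\|\le8an$. ∎

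Lemma 2 reduces the total mass. To reduce the number of atoms as well, we use binary rounding as in [LSV], but with random signs. For an integer-valued measure $z=z_0$, let $\chi_i$ be random signs on the points where $z_i$ is odd, and put $z_{i+1}=(z_i-\chi_i)/2$. No new atoms arise, and
$$z=2^kz_k+\sum_{i<k}2^i\chi_i,\qquad \mathbf E\|\chi_i\|\le\mathbf E\|z_i\|=2^{-i}\|z\|.\tag{2}$$

**Lemma 3:** *Let $z$ be an integer-valued measure on $[G]^2$, and let $k\ge1$. One can compute in $O(h\|z\|)$ expected steps a random measure $\sigma$ with at most $2\|z\|/2^k$ atoms in expectation such that $F_z(q)-F_\sigma(q)$ is $(2500\cdot2^k,h)$-tame for every $q$.*

**Proof:** Form (2). Conditionally on $z_i$, apply Lemma 2 to $\chi_i$ with $a_i=2^{-(k-i)/2}/50$, obtaining $\rho_i$. The measure $z^*=\sum_{i<k}2^i\rho_i$ is integer-valued, and
$$\mathbf E\|z^*\|\le8\|z\|\sum_ia_i\le\|z\|/2.$$
By (T1), the error at $q$ of replacing $z$ by $2^kz_k+\frac12z^*$ is $(B,h)$-tame with $B=\sum_i2^i\cdot10/a_i\le1250\cdot2^k$.

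We output $2^kz_k$ and repeat the procedure on $z^*$, with the same $k$ and with all later output multiplied by $1/2$. The input of round $j=0,1,\dots$ is integer-valued and has expected norm at most $2^{-j}\|z\|$. So the process stops almost surely, and the bounds on atoms and time follow by summing over $j$. The error of round $j$ is scaled by $2^{-j}$, and (T1) completes the proof. ∎

The remaining $d-2$ coordinates are handled as in a range tree [B].

**Lemma 4:** *Let $\chi$ be random signs on $n$ points of $[G]^d$, and let $b\ge2$ be a power of 2. One can compute in $O(nh^{d-1})$ expected steps a random measure $\sigma$ with $O(nh^{d-2}/b^2)$ atoms in expectation such that $F_\chi(q)-F_\sigma(q)$ is $(1260\,b,h^{d-1})$-tame for every $q$.*

**Proof:** For $d=2$, apply Lemma 2 with $a=1/b$, apply Lemma 3 to $\rho$ with $2^k=b$, and divide the result by 2. The expected number of atoms is at most $16n/b^2$, and the error is $(10b+1250b,h)$-tame.

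For $d>2$ write $q=(q',q'')$ with $q'\in[G]^{d-2}$. The binary expansion of $x\in[G]$ partitions $\{1,\dots,x\}$ into at most $h$ dyadic intervals. The set of those $x$ whose partition uses a given dyadic interval is itself an interval, possibly empty. Taking products gives
$$F_\chi(q)=\sum_J\mathbf 1[q'\in J^*]\,F_{\chi_J}(q'').$$
Here $J$ runs over the products of $d-2$ dyadic intervals, $J^*$ is a box, and $\chi_J$ is the projection to the last two coordinates of the signed points in $J\times[G]^2$.

Apply the planar case to every nonempty list $\chi_J$, with independent auxiliary randomness, obtaining $\sigma_J$. On the grid, $\mathbf 1[q'\in J^*]=F_{\kappa_J}(q')$ for a signed measure $\kappa_J$ with at most $2^{d-2}$ atoms. Put $\sigma=\sum_J\kappa_J\otimes\sigma_J$.

Each point occurs in $(h+1)^{d-2}$ lists, which gives the bounds on atoms and time. For fixed $q$ there are at most $h^{d-2}$ sets $J$ with $q'\in J^*$, and they are disjoint. Their errors are therefore independent, and (T2) applies. ∎

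**Proof of Theorem 1:** Normalize $\|\mu\|=1$, and choose $G=2^h$ with $N\le G<2N$. For each axis and each $j\in[G]$, let $c_j$ be the least $x$ such that the points with coordinate at most $x$ have $|\mu|$-mass at least $j/G$. Round every coordinate up to the next $c_j$. The $|\mu|$-mass strictly between consecutive $c_j$, or below $c_1$, is at most $1/G$. So $F_\mu$ changes by at most $d/G$ everywhere, and we may assume that $\mu$ is a measure on $[G]^d$.

Put $k=\lceil\log_2m\rceil$ and $n=2^kN$. Round $n\mu$ toward zero to an integer-valued measure $z$. Then $\|z\|\le n$ and $\|\mu-z/n\|\le1/N$. Form (2), and let $b_i$ be the least power of 2 with
$$b_i\ge h^{(d-2)/2}\,2^{3(k-i)/4}.$$
Conditionally on $z_i$, apply Lemma 4 to $\chi_i$ with parameter $b_i$, obtaining $\sigma_i$. The output is
$$\sigma=\frac1n\Big(2^kz_k+\sum_{i<k}2^i\sigma_i\Big).$$

The expected number of atoms is at most
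$$N+\sum_{i<k}O\big(N2^{k-i}\cdot2^{-3(k-i)/2}\big)=O(N),$$
so there are $O(N)$ atoms with probability at least $0.9$. By (T1), $F_{z/n}(q)-F_\sigma(q)$ is $(B,h^{d-1})$-tame with
$$B=\frac{1260}n\sum_{i<k}2^ib_i=O\big(h^{(d-2)/2}/N\big).$$
Apply (T3) with $u=d+3$, and take a union bound over the $2^{hd}$ grid points. With probability at least $0.9$, all errors are $O(Bh^{d/2})=O(h^{d-1}/N)$.

Each $\chi_i$ has at most $m$ atoms. Hence the expected time is $O(kmh^{d-1})=O(m\log^dm)$. ∎

## 3 A MATCHING LOWER BOUND

For a finite point set $P$, let $F_P(q)$ be the number of its points $p\le q$.

**Theorem 2:** *There is $c=c(d)>0$ such that for every sufficiently large $n$ some set $P$ of $n$ points in $[0,1]^d$ has the following property. Every signed measure $\sigma$ on $\mathbf R^d$ with at most $cn$ atoms satisfies*
$$\sup_q|F_P(q)-F_\sigma(q)|>c\log^{d-1}n.$$

We show that a good approximation to a random point set contains $\Omega(n\log n)$ bits of information about it. Each of $\Omega(\log n)$ digits of the last coordinate contributes $\Omega(n)$ bits on average. The accumulation of error over scales goes back to Schmidt [S] and Talagrand [T], and Wei [W] reveals one coordinate of random points digit by digit. For related Gaussian estimates in all dimensions see [BNU].

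Put $r=d-1$. The first lemma handles a single digit. We use the following case of [RV, Corollary 2.4]. If a matrix $Q$ has $k$ orthonormal rows and $\xi$ is a vector of random signs, then for every $z$,
$$\Pr\big[\|Q\xi-z\|_2<\tfrac12\sqrt k\big]\le2e^{-c_0k},\tag{3}$$
where $c_0>0$ is an absolute constant.

**Lemma 5:** *There is $\alpha=\alpha(r)>0$ such that for large $n$, with probability at least $0.9$, independent uniform points $y_1,\dots,y_n\in[0,1]^r$ have the following property. For every bounded measurable $\Phi$ and random signs $\xi$,*
$$\Pr_\xi\Big[\int_{[0,1]^r}\Big|\sum_j\xi_j\mathbf 1[y_j\le q]-\Phi(q)\Big|\,dq\le\alpha\log^{r-1}n\Big]\le e^{-\alpha n}.$$

**Proof:** Draw further independent uniform points $q_1,\dots,q_n$, and put $A_{ij}=\mathbf 1[y_j\le q_i]$. We first show that $A$ has linearly many singular values of size $\Omega(\log^{r-1}n)$.

In one dimension the kernel $\mathbf 1[y\le q]$ has singular functions $\sqrt2\sin\omega q$ and $\sqrt2\cos\omega y$, with singular values $1/\omega$, where $\omega=(k-\frac12)\pi$ and $k\ge1$. Taking tensor products, we get the expansion in $L_2$
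$$\mathbf 1[y\le q]=\sum_ls_lu_l(q)v_l(y),$$
with orthonormal systems $(u_l)$, $(v_l)$ bounded by $2^{r/2}$, and $s_1\ge s_2\ge\cdots$. There are $\Theta(X\log^{r-1}X)$ $r$-tuples of positive integers with product at most $X$. Hence $s_l=\Theta(\log^{r-1}(2l)/l)$.

We shall choose a large integer $M$ and then a small $\delta>0$. Put $D=\lfloor\delta n\rfloor$. The first $MD$ terms of the expansion give
$$A=nU\Sigma V^{\mathsf T}+A_1,$$
where $U_{il}=u_l(q_i)/\sqrt n$, $V_{jl}=v_l(y_j)/\sqrt n$ and $\Sigma=\mathrm{diag}(s_1,\dots,s_{MD})$. For the Frobenius norms we have
$$\mathbf E\|A_1\|_F^2=n^2\sum_{l>MD}s_l^2=O\Big(\frac{n^2\log^{2r-2}n}{MD}\Big),\qquad \mathbf E\|U^{\mathsf T}U-I\|_F^2\le\frac{2^r(MD)^2}n.$$
The second bound also holds for $V$. With probability at least $0.97$, all three quantities are at most 100 times these bounds. Assume this.

If $\delta$ is small in terms of $M$, then $\|U^{\mathsf T}U-I\|_F^2\le D/4$. So at most $D$ of the $MD$ singular values of $U$ are below $1/\sqrt2$, and likewise for $V$. By the minimax characterization of singular values, $nU\Sigma V^{\mathsf T}$ has at least $2D$ singular values that are at least
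$$ns_{4D}/2\ge c_1(n/D)\log^{r-1}n.$$
At most $D$ singular values of $A_1$ exceed
$$\|A_1\|_F/\sqrt D\le C_1M^{-1/2}(n/D)\log^{r-1}n.$$
For large $n$, the constants $c_1,C_1$ depend only on $r$. Choose $M$ with $C_1M^{-1/2}\le c_1/2$. By Weyl's inequality, $A$ has at least $D$ singular values that are at least $s:=(c_1/2)\log^{r-1}n$. Call such a matrix *good*.

With probability at least $0.9$, the points $y_j$ are such that $A$ is good with probability at least $0.7$ over the $q_i$. Fix such points and a function $\Phi$. Let $\mathcal A$ be the set of sign vectors for which the integral in the lemma is at most $\beta:=\alpha\log^{r-1}n$, and put $\varphi_i=\Phi(q_i)$.

For each $\xi\in\mathcal A$, Markov's inequality gives $\|A\xi-\varphi\|_1\le5\beta n$ with probability at least $0.8$. By averaging, we can fix the $q_i$ so that $A$ is good and this inequality holds for at least half of $\mathcal A$.

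Choose a constant $\eta>0$ so small that $\eta n\le D/2$ and $\binom n{\lfloor\eta n\rfloor}\le e^{c_0D/4}$. For each $\xi$ in that half of $\mathcal A$, we can delete $\lfloor\eta n\rfloor$ rows so that the remaining entries of $A\xi-\varphi$ have absolute value at most $5\beta/\eta$.

Fix a set of deleted rows, and let $A',\varphi'$ be what remains. By interlacing, $A'$ has $k\ge D/2$ singular values that are at least $s$. Let the rows of $Q$ be the corresponding right singular vectors. For a vector $z$ that does not depend on $\xi$,
$$\|A'\xi-\varphi'\|_2\ge s\|Q\xi-z\|_2.$$
If $\alpha$ is small, then $5\beta\sqrt n/\eta<\frac s2\sqrt{D/2}$. By (3), the fraction of sign vectors for which this set of rows works is at most $2e^{-c_0D/2}$. A union bound gives $|\mathcal A|/2^n\le4e^{-c_0D/4}$, which is at most $e^{-\alpha n}$ for small $\alpha$ and large $n$. ∎

**Lemma 6:** *There is $c_2>0$ such that the following holds for large $n$. Let $P$ consist of $n$ independent uniform points in $[0,1]^d$, and let $\mathcal G$ be a finite family of step functions on $[0,1]^d$. Suppose that with probability at least $0.9$ some $g\in\mathcal G$ satisfies $\sup|F_P-g|\le E:=c_2\log^{d-1}n$. Then $\log|\mathcal G|\ge c_2\,n\log n$.*

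**Proof:** Write the points as $(y_j,t_j)$ with $t_j\in[0,1]$, and put $Y=(y_1,\dots,y_n)$. Let $\mathcal S$ be the event in the hypothesis. Let $g$ be the first suitable member of $\mathcal G$ on $\mathcal S$, and a fixed member otherwise.

Put $\ell=\lfloor\frac14\log_2n\rfloor$, and consider the tree of 4-adic subintervals of $[0,1]$ down to depth $\ell$. Almost surely no $t_j$ is an endpoint. Let $S_J$ be the set of $j$ with $t_j\in J$. If $J$ has depth less than $\ell$, let $X_J$ be the partition of $S_J$ among its children, which we number $0,1,2,3$ from the left.

A vector $\omega=(\omega_0,\dots,\omega_{\ell-1})\in\{0,1\}^\ell$ *selects* two children of every interval $I$ of depth $i<\ell$. These are $I'$, with number $\omega_i$, and $I''$, with number $\omega_i+2$. The child between them is the *gap*. Let $\mathcal T_\omega(I)$ consist of $I$ and all intervals of depth less than $\ell$ that are reached from $I$ through selected children.

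**Accumulation of the error.** If $I$ has depth $\ell$ and left endpoint $t$, put $M_I(y)=(F_P-g)(y,t)$. At smaller depths put
$$M_I=\max(M_{I'},M_{I''})=\tfrac12(M_{I'}+M_{I''})+\tfrac12|M_{I''}-M_{I'}|,$$
and let $\Delta_{I,\omega}=\int|M_{I''}-M_{I'}|\,dy$.

Let $m_i$ be the average of $\int M_I\,dy$ over all $\omega$ and all $I$ of depth $i$. The functions at depth $i+1$ do not depend on $\omega_i$, and each child is selected for exactly one value of $\omega_i$. Hence $m_i-m_{i+1}$ is half the average of $\Delta_{I,\omega}$ at depth $i$. On $\mathcal S$ we have $m_0-m_\ell\le2E$.

Choose $i<\ell$, then $I$ of depth $i$, and then $\omega$, all uniformly. On $\mathcal S$ the resulting average of $\Delta_{I,\omega}$ is at most $4E/\ell$. Put
$$\beta=\tfrac\alpha2\log^{r-1}(\sqrt n/4).$$
For small $c_2$ we have $4E/\ell\le\beta/8$. Call $(I,\omega)$ *quiet* if $\mathbf E[\Delta_{I,\omega}\mathbf 1_{\mathcal S}]\le\beta/4$. By Markov's inequality, the chosen pair is quiet with probability at least $1/2$.

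**A quiet pair reveals information.** Fix a pair $(I,\omega)$ with $I$ of depth $i$, and put $n_i=n4^{-i}\ge\sqrt n$. Let $T$ be the set of indices in the two unselected children of $I$. For $j\in T$ put $\xi_j=1$ if $t_j$ is in the gap, and $\xi_j=-1$ otherwise. Let
$$Z=\big(Y,\,S_I,\,S_{I'},\,S_{I''},\,(X_J)_{J\in\mathcal T_\omega(I)\setminus\{I\}}\big).$$
Then $Z$ determines $T$, and given $Z$ the $\xi_j$ are random signs.

Consider the contribution of the points to $M_{I''}-M_{I'}$. Points to the left of $I'$ cancel, and points to the right of $I''$ are not counted. A point in the gap contributes $\mathbf 1[y_j\le y]$. For a point in $I'\cup I''$, the variable $Z$ determines its position relative to every endpoint $t$ used in the two maxima. Therefore
$$2(M_{I''}-M_{I'})(y)=\sum_{j\in T}\xi_j\mathbf 1[y_j\le y]-\Phi(y),\tag{4}$$
where $\Phi$ is determined by $(Z,g)$.

Let $\mathcal E$ be the event that $|T|\ge n_i/4$, that $(y_j)_{j\in T}$ has the property of Lemma 5, and that $\Delta_{I,\omega}\le\beta$. By (4), it is determined by $(Z,g,\xi)$.

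The size of $T$ is binomial with mean $n_i/2$, and $T$ is independent of $Y$. So for a quiet pair and large $n$,
$$\Pr[\mathcal E]\ge1-0.05-0.1-(0.1+0.25)=1/2.$$
If we keep $(Z,g)$ but replace $\xi$ by fresh random signs, Lemma 5 bounds the probability of $\mathcal E$ by $e^{-\alpha n_i/4}$. The relative entropy of the original distribution with respect to this one is the conditional mutual information $\mathbf I(g;\xi\mid Z)$. The data processing inequality, applied to the indicator of $\mathcal E$, gives for every quiet pair
$$\mathbf I(g;\xi\mid Z)\ge\alpha n_i/8-\log2\ge\alpha n_i/10.\tag{5}$$

**The total information is bounded.** Order the intervals of depth less than $\ell$ by depth, breaking ties arbitrarily. Put
$$\iota_J=\mathbf I\big(g;X_J\mid Y,(X_{J'})_{J'\text{ before }J}\big).$$
By the chain rule, $\sum_J\iota_J\le\log|\mathcal G|$.

Given $S_J$, the partition $X_J$ is uniform and independent of $Y$ and of all earlier partitions. Let $C$ be any function of $Y$ and the earlier partitions that determines $S_J$. Since conditioning reduces entropy,
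$$\mathbf I(g;X_J\mid C)=\mathbf E|S_J|\log4-\mathbf H(X_J\mid C,g)\le\iota_J.$$
Two further applications of the chain rule now give
$$\mathbf I(g;\xi\mid Z)\le\mathbf I\big(g;(X_J)_{J\in\mathcal T_\omega(I)}\mid Y,S_I\big)\le\sum_{J\in\mathcal T_\omega(I)}\iota_J.$$

Sum this inequality over $I$ and average over $\omega$. A descendant $k$ levels below $I$ lies in $\mathcal T_\omega(I)$ with probability $2^{-k}$. So the right side becomes at most $2\log|\mathcal G|$. By (5), the left side becomes at least $\alpha n\ell/20$. The lemma follows for small $c_2$. ∎

**Proof of Theorem 2:** Let $c\le\min(1,c_2/2)$. Suppose that for every $n$-point set $P$ there is a signed measure $\sigma$ with at most $cn$ atoms and error at most $c\log^{d-1}n$. We discretize $\sigma$.

Let $\Gamma$ be the set of multiples of $n^{-3}$ in $[0,1]$. Discard atoms with a coordinate above 1, round all remaining coordinates up to $\Gamma$, and merge coinciding atoms. This preserves $F_\sigma$ on $\Gamma^d$. Each weight is now a signed sum of at most $2^d$ values of $F_\sigma$, and so is $O(n)$ in absolute value. Round the weights to multiples of $1/n$, which changes $F_\sigma$ by at most 1.

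For $q\in[0,1]^d$ put $g(q)=F_\sigma(\bar q)$, where $\bar q$ is $q$ rounded up to $\Gamma^d$. These functions form a family $\mathcal G$ with $\log|\mathcal G|\le C_2\,cn\log n$, where $C_2$ depends only on $d$.

For random $P$, with probability at least $1-d/n$ no two points have the same rounded value in any coordinate. Then $|F_P(q)-F_P(\bar q)|\le d$ for all $q$. So for large $n$,
$$\sup|F_P-g|\le c\log^{d-1}n+d+1\le c_2\log^{d-1}n.$$
If $c<c_2/C_2$, this contradicts Lemma 6. ∎

## 4 APPLICATIONS

**Theorem 3:** *Fix $d\ge2$. For every $K\ge2$, every weighted training set $S$ with $m$ different examples in $\mathbf R^d\times\{0,1\}$ has a $K$-summary with $O(K\log^{d-1}K)$ points. A randomized algorithm finds one with probability at least $3/4$ in $O(m\log^dm)$ expected steps. Conversely, for every sufficiently large $K$ there is a set of positive examples of unit weight all of whose $K$-summaries have $\Omega(K\log^{d-1}K)$ points.*

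**Proof:** Let $\mu_S$ give each positive example its weight and each negative example minus its weight. Every finitely supported signed measure arises in this way, and
$$\mathrm{Error}_S(B)=\mathrm{Error}_S(\emptyset)-\mu_S(B).\tag{6}$$

On a finite point set, the indicator of a box is a signed sum of $2^d$ indicators of sets $\{p:p\le q\}$. Put $N=\lceil CK\log^{d-1}K\rceil$ for a large constant $C$. If $\mu_S$ has at most $N$ atoms, it is itself a summary. Otherwise Theorem 1 yields a set $S'$ of $O(N)$ examples with $|\mu_S(B)-\mu_{S'}(B)|\le|S|/K$ for all boxes $B$. By (6), $S'$ is a $K$-summary.

For the converse, let $c$ be the constant of Theorem 2, and put $n=\lfloor(c/2)K\log^{d-1}K\rfloor$. For large $K$ we have $n\ge K$. Let $S$ be the set from Theorem 2, with all labels positive, and let $S'$ be a $K$-summary of it. Comparing any box $B$ with the empty box in (6) gives
$$|\mu_S(B)-\mu_{S'}(B)|\le2n/K\le c\log^{d-1}n.$$
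On the two supports, each set $\{p:p\le q\}$ coincides with a box. Hence $S'$ has more than $cn$ points. ∎

As in [M], one can run an exact learning algorithm for weighted examples on the summary constructed above. By (6), a union of at most $k$ disjoint boxes that is optimal for this summary has error on $S$ within $2k|S|/K$ of the optimum.

The first step in the proof of Theorem 1 turns any finite signed Borel measure on $[0,1]^d$ into a finitely supported one. So Theorems 1 and 2 also settle the version with real weights of the approximation problem studied in [ABN] and [U]. For every fixed $d\ge2$,
$$\sup_\mu\ \inf_\sigma\ \sup_q|F_\mu(q)-F_\sigma(q)|=\Theta\Big(\frac{\log^{d-1}N}{N}\Big),$$
where $\mu$ runs over all probability measures on $[0,1]^d$ and $\sigma$ over all signed measures with at most $N$ atoms.

## 5 CONCLUSION

The $K^2$ examples in the compression step of [M] can be reduced to $O(K\log K)$, and no further. With $d$ attributes the optimal number is $\Theta(K\log^{d-1}K)$.

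The upper bound uses the freedom to create examples of both labels, even when all given examples are positive. It therefore makes no assertion about subsamples, or about approximation with nonnegative weights. The lower bound applies to these as well. Our algorithm is randomized, and we do not know whether summaries of optimal size can be computed deterministically in almost linear time in every fixed dimension.
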